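# LRSVRG-IMC Revisited: A Short Pathwise Proof of Linear Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** LRSVRG-IMC is a variance-reduced gradient method for inductive matrix completion, proposed by Yu, Chen and Wu. Their main theorem asserts local linear convergence from a number of samples nearly linear in the feature dimension. Its proof imports curvature and smoothness estimates from earlier work. We give a short proof whose only nontrivial inputs are the matrix Chernoff inequality and the Sauer–Shelah lemma. One sampling lemma holds uniformly over the iterates, and one deterministic argument shows that every epoch contracts, whichever batches are drawn. The proof also saves a factor $\kappa\log n$ in the sample size.

## 1 Introduction

Inductive matrix completion (IMC) recovers a rank-$r$ matrix of dimension $d$ from a few entries and $n$ row and column features. Zhang et al. (2018) obtained linear convergence from $O(r^2n\log n\log d)$ samples, using fresh samples at each step until the iterate is very close to the solution. Yu et al. (2022) combined their estimates with the stochastic variance-reduced gradient (SVRG) method of Johnson and Zhang (2013), in the form given by Wang et al. (2017). However, that argument applies the estimates to iterates that depend on the sample. It also assumes that all iterates stay in a ball, while proving contraction only in expectation.

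In contrast, Yang and Ma (2026) proved a regularity condition that holds uniformly over the incoherent points of such a ball. This is the closest later work we know. Nevertheless, it treats full gradients and needs $O(\mu_0^2\mu_1r^2\kappa^2n\log d)$ samples. When the incoherence $\mu_0$ is large, this exceeds what Yu et al. assume.

In this paper, we prove Theorem 1 of Yu et al. directly. Our contributions are as follows. (1) We replace the variance analysis by one projection inequality, used twice. Every trajectory contracts, so no separate argument is needed to keep the iterates in the ball. (2) We control the fourth-order error by a counting argument that needs $O(\mu_0\mu_1r^2\kappa n\log d)$ samples and no resampling. (3) We show that the theorem, which asserts the existence of a suitable step size, cannot be strengthened to every step size of order $1/(r\sigma_1)$. That stronger statement does hold for large batches and a feasible start.

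Several ideas are borrowed. Alignment and the separation of first- and second-order errors follow Tu et al. (2016) and Zheng and Lafferty (2016). The tangent-space estimate goes back to Candès and Recht (2009). Our fourth-order estimate plays the role of the random graph lemma of Keshavan et al. (2010). Its proof combines matching pursuit with a VC count, as Hussain and Shawe-Taylor (2008) do in learning theory. Epochwise analyses of SVRG with a deterministic order appear, for convex problems, in Malinovsky et al. (2021).

## 2 The IMC Model

### 2.1 Notations

Put $d=\max\{d_1,d_2\}$ and $n=\max\{n_1,n_2\}\ge2$. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants unless stated otherwise. These constants never depend on the small number $\eta$ used below. We write $Y=[Y_1;Y_2]$ for a stacked matrix with blocks of sizes $n_1\times r$ and $n_2\times r$, and $\operatorname{sym}B=(B+B^T)/2$. The map $P_\Gamma$ sets the entries outside $\Gamma$ to zero, and $p_\Gamma=|\Gamma|/(d_1d_2)$.

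### 2.2 Problem Setup

The unknown matrix is $L^*=X_LM^*X_R^T$. The feature matrices $X_L\in\mathbb R^{d_1\times n_1}$ and $X_R\in\mathbb R^{d_2\times n_2}$ have orthonormal columns, and their rows are $x_i^T$ and $y_j^T$. Let $M^*=\bar U\Sigma\bar V^T$ be a compact SVD, with singular values $\sigma_1\ge\dots\ge\sigma_r>0$. Set
$$\kappa=\sigma_1/\sigma_r,\qquad Z^*=[U^*;V^*]=[\bar U;\bar V]\Sigma^{1/2}.$$

*Property 1 (Incoherence).* For all $i,j$,
$$\|\bar U^Tx_i\|^2\le\frac{\mu_0r}{d_1},\quad \|\bar V^Ty_j\|^2\le\frac{\mu_0r}{d_2},\quad \|x_i\|^2\le\frac{\mu_1n_1}{d_1},\quad\|y_j\|^2\le\frac{\mu_1n_2}{d_2}.$$

These are the two incoherence assumptions that Yu et al. take from Zhang et al. (2018). They force $\mu_0,\mu_1\ge1$.

Each position belongs to the observed set $\Omega$ independently, with a common probability. For $Z=[U;V]$, the loss on a set $\Gamma$ is
$$F_\Gamma(Z)=\frac1{2p_\Gamma}\|P_\Gamma(X_LUV^TX_R^T-L^*)\|_F^2+\frac18\|U^TU-V^TV\|_F^2 .$$

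**Definition 1.** $\operatorname{dist}(Z,Z^*)=\min_R\|Z-Z^*R\|_F$, where $R$ ranges over the orthogonal $r\times r$ matrices.

**Definition 2.** Let $\beta=\mu_0r\sigma_1$ and
$$\|Y\|_X^2=\max_{i,j}\max\{d_1\|Y_1^Tx_i\|^2,\ d_2\|Y_2^Ty_j\|^2\}.$$
The feasible set is $\mathcal C=\{Y:\|Y\|_X^2\le\beta\}$. It is closed and convex and contains every $Z^*R$. The Euclidean projection onto it is $P_{\mathcal C}$.

## 3 LRSVRG-IMC Algorithm

The set $\Omega$ is split uniformly at random into $q$ nonempty batches $\Omega_1,\dots,\Omega_q$, of sizes as equal as possible. Yu et al. take $q=n$.

**Algorithm 1** LRSVRG-IMC (Yu et al., 2022)

**Input:** initial point $\tilde Z^0$, step size $\tau$, epoch length $m\ge2$. For $s=1,\dots,S$:

1. Set $Z^0=[U^0;V^0]=\tilde Z^{s-1}$, and write $K_\Gamma=p_\Gamma^{-1}X_L^TP_\Gamma(X_LU^0V^{0T}X_R^T-L^*)X_R$.
2. For $k=0,\dots,m-1$, draw $t_k\in\{1,\dots,q\}$ uniformly. With $K=K_\Omega-K_{\Omega_{t_k}}$, set
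$$G^k=\nabla F_{\Omega_{t_k}}(Z^k)+[KV^k;K^TU^k],\qquad Z^{k+1}=P_{\mathcal C}(Z^k-\tau G^k).$$
3. Set $\tilde Z^s=Z^{k'}$, with $k'$ uniform in $\{1,\dots,m-1\}$.

To treat the loss and the penalty together, define a symmetric bilinear product whose values are pairs of matrices:
$$Y\circ W=\tfrac12\big(Y_1W_2^T+W_1Y_2^T,\ \operatorname{sym}(Y_1^TW_1-Y_2^TW_2)\big).$$
Pairs carry the Frobenius norm, and also the seminorm $\|\cdot\|_\Gamma$ of the form
$$\langle(M,B),(M',B')\rangle_\Gamma=\frac1{p_\Gamma}\sum_{(i,j)\in\Gamma}(x_i^TMy_j)(x_i^TM'y_j)+\langle B,B'\rangle .$$
Then $F_\Gamma(Z)=\frac12\|Z\circ Z-Z^*\circ Z^*\|_\Gamma^2$. Differentiating gives, with $E=Z^0\circ Z^0-Z^*\circ Z^*$,
$$\tfrac12\langle G^k,W\rangle=\langle E,\ Z^k\circ W\rangle_\Omega+\langle (Z^k+Z^0)\circ(Z^k-Z^0),\ Z^k\circ W\rangle_{\Omega_{t_k}}.\tag{1}$$
This is the only property of $G^k$ needed for the convergence theorem, which is stated and proved in the appendix.

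## 4 Evaluation

Yu et al. assert that some step size $\tau\lesssim1/(r\sigma_1)$ gives contraction. For $q=n$, our step size decreases with $n$. The following instance shows that this is unavoidable. It plays no part in the convergence proof.

### A Synthetic Instance

**Proposition 1.** Fix $r\ge1$, $m\ge3$, $\tau>0$ and $C>0$. There are instances with $q=d=n\to\infty$, $\sigma_1=\kappa=\mu_1=1$, $\mu_0=2$ and sampling probability $C\log^2n/n$, and feasible initial points arbitrarily close to $Z^*$, such that with probability tending to one
$$\mathbb E\operatorname{dist}^2(\tilde Z^1,Z^*)\gtrsim\frac{n}{\log^2n}\operatorname{dist}^2(\tilde Z^0,Z^*).$$
In this proposition and its proof, constants may depend on $r,m,\tau,C$.

*Proof.* Take $X_L=X_R=I_n$. Let the columns of $U^*=V^*$ be the indicators of $r$ equal blocks, multiplied by $w=\sqrt{r/n}$. Start at $Z^0=(1+\varepsilon)Z^*$, so that the initial squared distance is $2r\varepsilon^2$.

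For $\varepsilon>0$ small in terms of $n$, the first two projections are inactive. These iterates have the support of $Z^*$ and are positive on it. Thus $Z^{*T}Z^2$ is positive diagonal, and $\operatorname{dist}(Z^2,Z^*)=\|Z^2-Z^*\|_F$.

Let $p=p_\Omega$, and let $\Gamma$ consist of the observed positions in the diagonal blocks. By Chernoff's inequality, with probability tending to one every row and column contains $(1+o(1))pn/r$ of them. The first step therefore lowers each nonzero entry of $Z^0$ by between $\tau\varepsilon w$ and $3\tau\varepsilon w$.

Apart from terms of norm $O(\varepsilon)$, the upper block of $G^1$ is
$$p_{\Omega_{t_1}}^{-1}P_{\Omega_{t_1}}(U^1V^{1T}-U^0V^{0T})V^1 .$$
Each position of $\Gamma\cap\Omega_{t_1}$ adds to one entry a negative number of magnitude $\gtrsim n\varepsilon w^3/p$, so nothing cancels. The mean number of such positions is $|\Gamma|/n\gtrsim pn$. Hence $\mathbb E\|G^1\|_F^2\gtrsim\varepsilon^2/p$. Since $\|Z^1-Z^*\|_F=O(\varepsilon)$, also $\mathbb E\|Z^2-Z^*\|_F^2\gtrsim\varepsilon^2/p$. Finally, $k'=2$ with probability $1/(m-1)$. ∎

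## 5 Conclusions

The convergence theorem for LRSVRG-IMC follows from one sampling lemma and one deterministic epoch estimate. Neither unbiasedness nor a variance bound is needed. With $n$ batches the step size must in general depend on $n$, and our contraction factor does too. With large batches and a feasible start, both are independent of the dimensions.

## References

1. Candès, E.J., Recht, B.: Exact matrix completion via convex optimization. Found. Comput. Math. 9 (2009).
2. Hussain, Z., Shawe-Taylor, J.: Theory of matching pursuit. NIPS (2008).
3. Johnson, R., Zhang, T.: Accelerating stochastic gradient descent using predictive variance reduction. NIPS (2013).
4. Keshavan, R.H., Montanari, A., Oh, S.: Matrix completion from a few entries. IEEE Trans. Inf. Theory 56 (2010).
5. Malinovsky, G., Sailanbayev, A., Richtárik, P.: Random reshuffling with variance reduction: new analysis and better rates. arXiv:2104.09342 (2021).
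6. Sauer, N.: On the density of families of sets. J. Combin. Theory Ser. A 13 (1972).
7. Tropp, J.A.: User-friendly tail bounds for sums of random matrices. Found. Comput. Math. 12 (2012).
8. Tu, S., Boczar, R., Simchowitz, M., Soltanolkotabi, M., Recht, B.: Low-rank solutions of linear matrix equations via Procrustes flow. ICML (2016).
9. Wang, L., Zhang, X., Gu, Q.: A universal variance reduction-based catalyst for nonconvex low-rank matrix recovery. arXiv:1701.02301 (2017).
10. Yang, Y., Ma, C.: Sample-efficient inductive matrix completion with noise and inexact side-information. arXiv:2605.17189 (2026).
11. Yu, S., Chen, Y., Wu, H.: LRSVRG-IMC: an SVRG-based algorithm for low-rank inductive matrix completion. arXiv:2201.08516 (2022).
12. Zhang, X., Du, S.S., Gu, Q.: Fast and sample efficient inductive matrix completion via multi-phase Procrustes flow. arXiv:1803.01233 (2018).
13. Zheng, Q., Lafferty, J.: Convergence analysis for rectangular matrix completion using Burer–Monteiro factorization and gradient descent. arXiv:1605.07051 (2016).

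# Appendix

## Analysis of LRSVRG-IMC

**Theorem 1 (LRSVRG-IMC).** There is an absolute constant $\eta>0$ with the following property. Assume Property 1, and condition on any value
$$|\Omega|\ge N_0:=\eta^{-1}\mu_0\mu_1r^2\kappa\,n\log d .$$
With probability $1-O(1/d)$ over $\Omega$ and its partition, the following holds simultaneously for all $\tilde Z^0$ with $\operatorname{dist}^2(\tilde Z^0,Z^*)\le\eta\sigma_r$, all $m\ge2$, all $0<\tau\le\eta/(m\Lambda)$ and all $S$:
$$\mathbb E\operatorname{dist}^2(\tilde Z^S,Z^*)\le\rho^S\operatorname{dist}^2(\tilde Z^0,Z^*),\qquad\rho=1-\frac{m\tau\sigma_r}8\in(0,1).$$
The expectation is over the draws in Algorithm 1, and one may take

- (i) $\Lambda=q^2(\beta+\mu_1n\sigma_r)$, with no further assumption;
- (ii) $\Lambda=q\beta$, if $\tilde Z^0\in\mathcal C$;
- (iii) $\Lambda=\sigma_1$, if $\tilde Z^0\in\mathcal C$ and every batch has at least $N_0$ entries.

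*Remark 1 (The original statement).* Yu et al. assume
$$|\Omega|\ge c_4\max\{\mu_1n,\mu_0r\kappa\}\mu_0r^2\kappa^2\log n\log d,\qquad\operatorname{dist}(\tilde Z^0,Z^*)\le c_5\sqrt{\sigma_r}.$$
They assert, with probability $1-c_6/d$, contraction by some $\rho\in(0,1)$, for $m=c_3r$ and some
$$\tau\le\min\Big\{\frac{c_1}{\sigma_1(4r+1)},\frac{c_2}{r\sigma_r}\Big\}.$$
Case (i) gives this statement in full, with $c_1=3\eta$, $c_2=\eta$, any integer $c_3\ge2$, $c_4=2/\eta$ and $c_5=\sqrt\eta$. The initial point may be random, infeasible and dependent on the data.

*Remark 2 (Rates).* Cases (ii) and (iii) are refinements. One projection makes the initial point feasible without increasing its distance. At the original sample size, the batch condition in (iii) holds for $q\le\kappa\log n$. That case permits $m=c_3r$ and $\tau\asymp1/(r\sigma_1)$, with $\rho=1-\eta/(8\kappa)$. For $q=n$, we do not claim the running time in Remark 1 of Yu et al., which treats $\rho$ as a constant.

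## A Detailed Proof of Theorem 1

### A.1 Proof of Theorem 1

One lemma is needed. Its proof is in A.2.

**Lemma 1 (Sampling).** Let $\eta\le1/128$, and let $\Gamma$ be a uniformly random set of $N\ge N_0$ positions. With probability $1-O(d^{-4})$, the following hold for all $Y,W$.

- (a) $\frac12\|Z^*\circ W\|_F^2\le\|Z^*\circ W\|_\Gamma^2\le2\|Z^*\circ W\|_F^2$, and likewise for every $Z^*R$.
- (b) $\|Y\circ W\|_\Gamma\lesssim\|Y\|_X\|W\|_F$.
- (c) If $Y,W\in2\mathcal C$, then $\|Y\circ W\|_\Gamma\lesssim\|Y\|_F\|W\|_F+\sqrt{\eta\sigma_r}\,(\|Y\|_F+\|W\|_F)$.

*Proof (Proof of Theorem 1).* Each of $\Omega,\Omega_1,\dots,\Omega_q$ is uniform given its size, and $q\le d^2$. We may therefore assume (a)–(c) for $\Omega$, and in case (iii) for every batch.

Consider an epoch whose starting point $Z^0$ satisfies the hypotheses on $\tilde Z^0$. Rotate $Z^*$ so that $H=Z^0-Z^*$ attains the distance. We show that, for every sequence of batches and every $1\le j\le m$,
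$$\|Z^j-Z^*\|_F^2\le(1-j\tau\sigma_r/4)\|H\|_F^2.\tag{2}$$
Then the next epoch satisfies the same hypotheses, and $\mathbb Ek'=m/2$ gives the theorem. We first treat (i) and (ii), and write $\|\cdot\|=\|\cdot\|_\Omega$ for pairs.

**The starting point.** Let $P=U^{*T}H_1$ and $Q=V^{*T}H_2$. Optimality of the rotation makes $P+Q$ symmetric, so $P$ and $Q$ have opposite skew parts. Hence
$$2\operatorname{tr}(PQ)+\|\operatorname{sym}(P-Q)\|_F^2=\|P\|_F^2+\|Q\|_F^2,$$
and expanding the product gives
$$4\|Z^*\circ H\|_F^2=\|U^*H_2^T\|_F^2+\|H_1V^{*T}\|_F^2+\|P\|_F^2+\|Q\|_F^2\ge\sigma_r\|H\|_F^2 .$$
Set
$$\hat Z=P_{\mathcal C}Z^0,\quad\omega=\|Z^0-\hat Z\|_F,\quad A=Z^*\circ H,\quad a=\|A\|_\Omega,\quad B=(\hat Z-Z^*)\circ(\hat Z-Z^*).$$
The matrix $\hat Z-Z^*$ lies in $2\mathcal C$ and has Frobenius norm at most $\|H\|_F\le\sqrt{\eta\sigma_r}$. So (c) gives $\|B\|\lesssim\sqrt{\eta\sigma_r}\|H\|_F$. With (a), for small $\eta$,
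$$a^2\ge\sigma_r\|H\|_F^2/8,\qquad\|B\|\le a/4.\tag{3}$$

**The search directions.** Fix $j$, and let $\Delta=\max_{k\le j}\|Z^k-Z^0\|_F$. Since $Z^1\in\mathcal C$, we have $\Delta\ge\|Z^1-Z^0\|_F\ge\omega$.

Let $\lambda=\beta+\mu_1n\sigma_r$ in case (i) and $\lambda=\beta$ in case (ii), and put $\delta=\sqrt\lambda\,\Delta$. Because $\|H\|_X^2\le\mu_1n\|H\|_F^2$, each of $Z^*,\hat Z,Z^k$ has $\|\cdot\|_X^2\lesssim\lambda$. By (b),
$$\|Y\circ(Y'-Y'')\|\lesssim\delta\tag{4}$$
for all $Y\in\{Z^*,\hat Z,Z^0,\dots,Z^{j-1}\}$ and $Y',Y''\in\{\hat Z,Z^0,\dots,Z^j\}$.

Thus $\hat Z$ and the iterates can be interchanged in the products below at a cost $O(\delta)$ in seminorm. For $k<j$,
$$E=2A+B+O(\delta),\qquad Z^k\circ(Z^{k+1}-Z^*)=A+B+O(\delta).$$
Since $\|\cdot\|_{\Omega_t}^2\le2q\|\cdot\|^2$, the last term in (1) is $O(q\delta\|Z^k\circ W\|)$. Also $\langle2A+B,A+B\rangle_\Omega\ge\frac54a^2$ by (3). Therefore (1) gives
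$$|\langle G^k,Z^{k+1}-\hat Z\rangle|\lesssim(a+q\delta)\delta,\tag{5}$$
$$\tfrac12\langle G^k,Z^{k+1}-Z^*\rangle\ge\tfrac54a^2-O\big(q\delta(a+\delta)\big)\ge a^2-O(q^2\delta^2).\tag{6}$$

**Summing over the epoch.** For $Y\in\mathcal C$, the projection satisfies $\langle Z^k-\tau G^k-Z^{k+1},Y-Z^{k+1}\rangle\le0$. Equivalently,
$$\|Z^{k+1}-Y\|_F^2\le\|Z^k-Y\|_F^2-\|Z^{k+1}-Z^k\|_F^2-2\tau\langle G^k,Z^{k+1}-Y\rangle .$$
The first step has length at least $\omega$. Summing gives, for $1\le l\le j$,
$$\|Z^l-Y\|_F^2\le\|Z^0-Y\|_F^2-\omega^2-2\tau\sum_{k<l}\langle G^k,Z^{k+1}-Y\rangle.\tag{7}$$

First take $Y=\hat Z$. By (5) and the triangle inequality, $\Delta^2\lesssim\omega^2+m\tau(a+q\delta)\delta$. Multiply by $q^2\lambda$ and use $m\tau q\lambda\le\eta$ to obtain
$$q^2\delta^2\lesssim q^2\lambda\omega^2+\eta(a+q\delta)q\delta .$$
For small $\eta$, this implies
$$q^2\delta^2\lesssim q^2\lambda\omega^2+\eta a^2.\tag{8}$$

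Now take $Y=Z^*$ and $l=j$ in (7). By (6) and (8),
$$\|Z^j-Z^*\|_F^2\le\|H\|_F^2-\big(1-O(m\tau q^2\lambda)\big)\omega^2-\big(4-O(\eta)\big)j\tau a^2 .$$
In case (i) we have $m\tau q^2\lambda\le\eta$, and in case (ii) we have $\omega=0$. For small $\eta$, the right side is therefore at most $\|H\|_F^2-2j\tau a^2$. With (3), this proves (2), and hence the theorem of Yu et al.

**The refinement (iii).** Here $\hat Z=Z^0$ and $\omega=0$. Let $\|\cdot\|$ now be the maximum of $\|\cdot\|_\Omega$ and all the $\|\cdot\|_{\Omega_t}$. Then (3) still holds, and $\|A\|\le2a$ by (a). The last term of (1) no longer costs a factor $q$.

By induction on $j$, we may assume $\|Z^k-Z^*\|_F\le\|H\|_F$ for $k<j$. Write $Y=Z^*+(Y-Z^*)$ and apply (a) and (c) to the two parts. This gives (4) with
$$\delta=\sqrt{\sigma_1}\,\Delta+\sqrt\eta\,a .$$
The argument following (4) now applies with $q$ replaced by $1$ and $\lambda=\sigma_1$. The extra term in $\delta$ only adds $O(\eta a^2)$ to (8). ∎

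### A.2 Proof of Lemma 1

We use two classical facts.

**Fact 1 (Matrix Chernoff; Tropp, 2012, Theorem 1.1).** Consider independent positive semidefinite $D\times D$ random matrices of norm at most $b$, whose sum has mean $I$. The spectrum of the sum lies in $[\frac12,2]$ with probability at least $1-2De^{-1/(8b)}$.

**Fact 2 (Sauer–Shelah; Sauer, 1972).** A class of VC dimension at most $v$ cuts at most $(h+1)^v$ subsets from $h$ points. Halfspaces in $\mathbb R^k$ have VC dimension $k+1$.

*Proof (Proof of Lemma 1).* Sample positions independently with probability $p=N/(d_1d_2)$, keeping the normalization $1/p$. The most likely sample size is $N$, so it has probability at least $1/(d^2+1)$. Conditioning on that size gives the uniform model. It therefore suffices to obtain failure probability $O(d^{-6})$ for independent sampling.

**Parts (a) and (b).** Let $\Pi$ be the orthogonal projection onto the space of matrices $U^*W_2^T+W_1V^{*T}$. This space is unchanged by rotating $Z^*$. Consider three families of vectors indexed by $(i,j)$:
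$$\Pi(x_iy_j^T),\qquad x_i/\sqrt{d_2},\qquad y_j/\sqrt{d_1}.$$
In each family, the outer products sum to the identity on a space of dimension at most $d^2$. All squared norms are at most $2\mu_0\mu_1rn/(d_1d_2)$, by Property 1 and
$$\|\Pi(x_iy_j^T)\|_F^2\le\|\bar U^Tx_i\|^2\|y_j\|^2+\|x_i\|^2\|\bar V^Ty_j\|^2 .$$
Apply Fact 1 to the sampled outer products divided by $p$, with $b=2\mu_0\mu_1rn/N$. The failure probability is $O(d^{-6})$.

The first family gives (a). The third gives
$$\frac1p\sum_\Gamma(x_i^TY_1W_2^Ty_j)^2\le\frac{\|Y\|_X^2}{pd_1}\sum_\Gamma\|W_2^Ty_j\|^2\le2\|Y\|_X^2\|W\|_F^2,$$
and the second treats $W_1Y_2^T$ in the same way. For the other component of $Y\circ W$, use $\|Y_1\|_F,\|Y_2\|_F\le\|Y\|_X$. This proves (b).

**Part (c).** Let $\mathcal I_k$ consist of the sets $\{i:|\langle x_i,w\rangle|>1\}$, where $w$ lies in the span of some $k$ rows of $X_L$, repetitions allowed. Define $\mathcal J_l$ from $X_R$ in the same way. Choose the rows, and apply Fact 2 to the projections of the points $\pm x_i$ onto their span. For $k\ge1$ this gives
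$$|\mathcal I_k|,\ |\mathcal J_k|\le d^k(2d+1)^{k+1}\le d^{7k}.$$

For fixed sets $I,J$, the count $e(I,J)=|\Gamma\cap(I\times J)|$ satisfies $\mathbb E\,2^{e(I,J)}=(1+p)^{|I||J|}\le2^{2p|I||J|}$. By Markov's inequality and a union bound,
$$e(I,J)\le2p|I||J|+10(k+l)\log_2d\qquad\text{for all }k,l\ge0,\ I\in\mathcal I_k,\ J\in\mathcal J_l,\tag{9}$$
except with probability $\sum_{k,l\ge1}d^{-3(k+l)}=O(d^{-6})$. When $k=0$ or $l=0$, one of the sets is empty and (9) is trivial.

Let $u$ be a column of $Y_1$. We approximate its level sets by members of the families $\mathcal I_k$. Choose rows greedily, and let $u_k$ be the projection of $u$ onto the span of the first $k$ of them, with $u_0=0$. The next row is one attaining
$$s_k=\max_i\langle x_i,u-u_k\rangle^2 .$$
Adding it lowers $\|u-u_k\|^2$ by at least $s_kd_1/(\mu_1n)$, since subtracting the component of $u-u_k$ along that row already does so. For $s>0$, let $k(s)$ be the first $k$ with $s_k\le s$. Then $k(s)\le\#\{k:s_k>s\}$, so
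$$\int_0^\infty k(s)\,ds\le\sum_ks_k\le\frac{\mu_1n}{d_1}\|u\|^2.\tag{10}$$

The set $I(s)=\{i:|\langle x_i,u_{k(s)}\rangle|>2\sqrt s\}$ belongs to $\mathcal I_{k(s)}$. By the triangle inequality,
$$\{i:\langle x_i,u\rangle^2>9s\}\subseteq I(s)\subseteq\{i:\langle x_i,u\rangle^2>s\}.$$
Since $\langle x_i,u\rangle^2\le4\beta/d_1$ and $\sum_i\langle x_i,u\rangle^2=\|u\|^2$, it follows that
$$\langle x_i,u\rangle^2\le9\int_0^{\beta/d_1}\mathbf 1_{\{i\in I(s)\}}\,ds,\qquad\int_0^\infty|I(s)|\,ds\le\|u\|^2.\tag{11}$$

Construct $J(s')$ in the same way from a column $v$ of $W_2$. Integrating (9), and using (10) and (11), gives
$$\begin{aligned}\frac1p\sum_\Gamma\langle x_i,u\rangle^2\langle y_j,v\rangle^2&\le\frac{81}p\int_0^{\beta/d_1}\!\!\int_0^{\beta/d_2}e\big(I(s),J(s')\big)\,ds'\,ds\\&\lesssim\|u\|^2\|v\|^2+\frac{\beta\mu_1n\log d}{N}\big(\|u\|^2+\|v\|^2\big).\end{aligned}$$
The last coefficient is at most $\eta\sigma_r/r$, because $N\ge N_0$. Sum over the $r^2$ pairs of columns and apply Cauchy–Schwarz:
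$$\frac1p\sum_\Gamma(x_i^TY_1W_2^Ty_j)^2\le\frac1p\sum_\Gamma\|Y_1^Tx_i\|^2\|W_2^Ty_j\|^2\lesssim\|Y\|_F^2\|W\|_F^2+\eta\sigma_r\big(\|Y\|_F^2+\|W\|_F^2\big).$$
The same bound holds for $W_1Y_2^T$. The other component of $Y\circ W$ has norm at most $\|Y\|_F\|W\|_F$. This proves (c). ∎
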